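\documentclass[english]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\setlist[enumerate]{label=\textup{(\alph*)},topsep=1ex,parsep=0ex}
\numberwithin{equation}{section}

\newcommand\R{\mathbb{R}}
\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\newcommand\ul[1]{\underline{#1}}
\newcommand\Psiw{\Psi_{\textup{w}}}
\newcommand\Psir{\Psi_{\textup{r}}}
\newcommand\Psis{\Psi_{\textup{s}}}
\newcommand\Phir{\Phi_{\textup{r}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
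\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The intermediate model of multiobjective bilevel optimization is almost never intermediate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The efficiency mapping of a parametric multiobjective problem often has a non-closed graph.
Hoff and Mehlitz therefore proposed to close the graph of the frontier mapping, which produces a bilevel
model meant to lie between those based on efficiency and on weak efficiency.
We ask which points this closure adds for typical data.
For smooth, possibly nonconvex, inequality-constrained problems, and almost every perturbation by an affine
map and one quadratic term, the answer is the same at every parameter: the model admits exactly those feasible
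points which are not strictly dominated by a strictly feasible point.
Thus, it equals the weakly efficient model under the Mangasarian--Fromovitz condition, and it can be larger otherwise.
Affine perturbations alone do not suffice.
For the same data, we obtain Fr\'echet coderivative estimates at all points, an exact limiting coderivative formula
where the multipliers are nondegenerate, and a multiplier rule which is valid at every local solution of the efficient,
the weakly efficient, and the intermediate model. No calmness assumption or restriction on the dimensions is needed.
\end{abstract}

\noindent\textbf{MSC (2020):} 49J53, 90C29, 90C31, 90C46

\section{Introduction}\label{sec:intro}

We study the multiobjective bilevel optimization problem
\begin{equation}\label{eq:BPP}\tag{BPP}
	\min_{x,y}{}_{\mathcal K}\{F(x,y)\mid x\in X,\ y\in\widehat\Psi(x)\},
\end{equation}
in which $\widehat\Psi(x)$ collects the solutions, in a sense to be specified, of the lower-level problem
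\begin{equation}\label{eq:P}\tag{P$(x)$}
	\min_y{}_{\mathcal C}\{f(x,y)\mid y\in\Gamma(x)\},\qquad \Gamma(x):=\{y\mid g(x,y)\le0\}.
\end{equation}
The smooth functions $F$, $f$, and $g$ map $\R^n\times\R^m$ to $\R^p$, $\R^q$, and $\R^r$, respectively, and
$\mathcal K\subset\R^p$ and $\mathcal C\subset\R^q$ are ordering cones. Nothing is assumed to be convex except for these cones.

The customary choices for $\widehat\Psi(x)$ are the set $\Psi(x)$ of efficient points and the set $\Psiw(x)$ of weakly
efficient points of \eqref{eq:P}. Hoff and Mehlitz \cite{HM} stress that the first choice is problematic,
because the graphs of $\Psi$ and of the frontier mapping $\Phi(x):=f(x,\Psi(x))$ are often not closed.
In \cite[Section~3.3]{HM}, they propose the \emph{intermediate model} $\widehat\Psi:=\overline\Psi$, where
\begin{equation}\label{eq:intermediate}
	\gph\overline\Phi:=\cl\gph\Phi,\qquad
	\overline\Psi(x):=\{y\in\Gamma(x)\mid f(x,y)\in\overline\Phi(x)\}.
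\end{equation}
Its feasible set is closed, and $\Psi(x)\subset\overline\Psi(x)\subset\Psiw(x)$ holds if the weak frontier mapping has a closed graph.
They also consider the variants
\[
	\gph\widetilde\Psi:=\cl\gph\Psi,\qquad
	\overline\Psi_{\mathcal C}(x):=\{y\in\Gamma(x)\mid f(x,y)\in\overline\Phi(x)-\mathcal C\},
\]
and their examples separate $\overline\Psi$ from each of $\Psi$, $\widetilde\Psi$, $\overline\Psi_{\mathcal C}$, and $\Psiw$.
Definition \eqref{eq:intermediate} is hard to work with, since $\overline\Psi(x)$ depends on the lower-level problems at all
nearby parameters. Whether the intermediate model admits coderivative estimates and optimality conditions is left open in
\cite[Section~5]{HM}.

We start from a more basic question: \emph{which points does the closure add for typical data?}
Fix $e\in\intr(\mathcal C\times\R^r_+)$ and replace $(f,g)$ by
\begin{equation}\label{eq:perturbation}
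	(f,g)(x,y)+b+Ay+t\norm y^2e,\qquad b\in\R^{q+r},\quad A\in\R^{(q+r)\times m},\quad t>0.
\end{equation}
We prove that, for almost every $(b,A,t)$, the perturbed problem satisfies
\begin{equation}\label{eq:answer}
	\overline\Psi(x)=\{y\in\Gamma(x)\mid \nexists y'\colon\ g(x,y')<0,\ f(x,y)-f(x,y')\in\intr\mathcal C\}
\end{equation}
for \emph{every} $x\in\R^n$, and that $\widetilde\Psi=\overline\Psi=\overline\Psi_{\mathcal C}$.
The right-hand side of \eqref{eq:answer} involves only the problem at $x$, and it contains $\Psiw(x)$.
Hence, the intermediate model is typically not intermediate. It equals the weakly efficient model if the lower-level constraints
satisfy the Mangasarian--Fromovitz constraint qualification (MFCQ), and otherwise it may admit strictly dominated points.
The statement is false without the quadratic term in \eqref{eq:perturbation}.
Under the linear independence constraint qualification (LICQ), it is enough to perturb $f$.

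The proof also answers the open question of \cite{HM} for almost all data. It yields an explicit estimate for the Fr\'echet
coderivatives of $\overline\Psi$ and $\overline\Phi$ at every point and for every argument. Where the lower-level multipliers are
nondegenerate, we compute the limiting coderivative of $\overline\Psi$ exactly, however degenerate the second derivatives may be.
Finally, every local solution of \eqref{eq:BPP}, for any of the above choices of $\widehat\Psi$, satisfies one and the same
multiplier rule with a nonzero multiplier for $F$.

Let us place these results in the literature.
The closest precedent for \eqref{eq:answer} comes from generalized semi-infinite programming, where the closure of the feasible
set is generically obtained by making the index constraints strict. This is due to G\"unzel, Jongen, and Stein \cite{GJS} and to
Guerra-V\'azquez, Jongen, and Shikhman \cite{GVJS}. We borrow their relaxation and the plan of moving along a
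Mangasarian--Fromovitz direction. Their theorems do not apply here, because a point $y$ competes with $y'=y$ whatever the data are,
and so the semi-infinite system describing efficiency is never generic. Our main task is to control competitors which merge with $y$.
For $q=1$, Schwarze and Stein \cite{SS} enclose graphs of solution mappings by means of the improvement function, which
amounts to the same relaxation, and give conditions under which the enclosure equals the graph.
Generic properties of nonparametric multiobjective problems have a long history. In particular, Wan \cite{Wan} showed that
the set of local Pareto optima is generically stratified, and Yu \cite{Yu} proved generic stability of weakly efficient sets.
The use of finite-dimensional perturbations follows Spingarn and Rockafellar \cite{SR}.

Optimality conditions for problems with a vector-valued lower level usually rest on convexity and weighted sums
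\cite{DGZ,Zem}, see also \cite[Section~4.2]{HM}, or on a calmness assumption \cite{LZ}. We know of no earlier conditions which have been
shown to hold for generic nonconvex data with $q\ge2$. For $q=1$, the terms of our rule correspond to the combination of the value function with
first-order conditions \cite{YZ} and second-order conditions \cite{MYYZ}. The genericity results of Jongen and Shikhman \cite{JS}
and of Ke, Yao, Ye, and Zhang \cite{KYYZ} concern $q=n=1$, see also the discussion in \cite{BYYZ}.
Jiang, He, Hong, and Zhang \cite{JHHZ} show that a random perturbation enforces the standard lower-level regularity assumptions at
almost every $x$, but that no small perturbation need enforce them at every $x$. As the leader may choose an exceptional $x$,
we have to allow for failure of LICQ, nonunique multipliers, and singular Hessians.

Section~\ref{sec:prelim} fixes the setting and provides two tools.
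In Section~\ref{sec:closure}, we introduce a qualification condition, derive \eqref{eq:answer} from it, and show that it holds
everywhere for almost all data. Section~\ref{sec:conditions} treats coderivatives and the multiplier rule,
and Section~\ref{sec:conclusions} records what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation and standing assumptions}

We write $w=(x,y)$ and $h:=(f,g)$. Smooth means $C^\infty$, norms are Euclidean, and matrices carry the trace inner product.
By $\cone S$ we denote the smallest convex cone containing $S\cup\{0\}$, by $S^*$ the dual cone, and by $S^\circ:=-S^*$ the polar cone of $S$.
For a closed set $S$ and $w\in S$, the Fr\'echet normal cone $\widehat N_S(w)$ is the polar of the contingent cone, and the limiting
normal cone $N_S(w)$ consists of all limits of Fr\'echet normals at points of $S$ tending to $w$, see \cite[Chapter~6]{RW}.
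The Fr\'echet coderivative of a mapping $\Upsilon$ is
$\widehat D^*\Upsilon(x,y)(y^*):=\{x^*\mid(x^*,-y^*)\in\widehat N_{\gph\Upsilon}(x,y)\}$, and the limiting coderivative
$D^*\Upsilon$ is defined in the same way from $N_{\gph\Upsilon}$.

A point $y'$ dominates (strictly dominates) $y$ at $x$ if $f(x,y)-f(x,y')$ lies in $\mathcal C\setminus\{0\}$ (in $\intr\mathcal C$).
A point of $\Gamma(x)$ is efficient (weakly efficient) if no point of $\Gamma(x)$ dominates (strictly dominates) it.
A feasible point $\bar w$ of \eqref{eq:BPP} is a \emph{local solution} if $F(\bar w)-F(w)\notin\intr\mathcal K$ for all feasible $w$ near $\bar w$.

\begin{assumption}\label{ass:standing}
	The following holds throughout.
	\begin{enumerate}
		\item The functions $F,f,g$ are smooth, and $\Gamma$ is locally bounded at each point of $\R^n$.
		\item We have $X=\{x\mid G(x)\le0\}$ for a smooth function $G$, and MFCQ holds at each point of $X$.
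		\item The cones $\mathcal K$ and $\mathcal C$ are closed, convex, and pointed with nonempty interior, and $\mathcal C$ is a
			countable union of smooth submanifolds of $\R^q$.
	\end{enumerate}
\end{assumption}

The last requirement is met by every semialgebraic cone, in particular by polyhedral, second-order, and semidefinite cones.
The case $X=\R^n$ is included, and in general $N_X(x)=\cone\{\nabla G_i(x)\mid G_i(x)=0\}$. We set
\[
	\mathcal D:=\mathcal C\times\R^r_+,\qquad
	\mathcal B:=\{\mu\in\mathcal D^*\mid\ip\mu e=1\},
\]
where $e=(e_0,e_1)\in\intr\mathcal C\times\intr\R^r_+$ is fixed. The set $\mathcal B$ is compact. Its elements are written as
$\mu=(\lambda,\nu)$ with $\lambda\in\mathcal C^*$ and $\nu\in\R^r_+$. The normalized Fritz John multipliers at $w\in\gph\Gamma$ form the set
\[
	\Lambda(w):=\{\mu\in\mathcal B\mid h'_y(w)^\top\mu=0,\ \ip\nu{g(w)}=0\}.
\]

\subsection{Matrices of constant rank and Sard's theorem}\label{sec:tools}

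The matrices of a given size and rank form a smooth manifold. Its tangent space at $J$ consists of the matrices which map $\ker J$ into $\im J$,
and its normal space is
\[
	\mathcal W(J):=\{W\mid J^\top W=0,\ WJ^\top=0\}.
\]
The Moore--Penrose inverse $J^+$ is a smooth function on this manifold. The matrices $J^+J$ and $JJ^+=(J^+)^\top J^\top$ are the
orthogonal projectors onto $\im J^\top$ and $\im J$.

We use Sard's theorem in the following standard form, which needs no transversality.

\begin{lemma}\label{lem:sard}
	Let $M$ be a second countable smooth manifold, and let $E\colon M\times\R^l\to\R^{l'}$ be smooth. For almost every $\theta\in\R^l$,
	the following implication holds for all $z\in M$ and $\zeta\in\R^{l'}$:
	\[
		E(z,\theta)=0,\quad\zeta^\top E'_z(z,\theta)=0\quad\Longrightarrow\quad\zeta^\top E'_\theta(z,\theta)=0.
	\]
\end{lemma}
\begin{proof}
	For $S\subset\{1,\ldots,l'\}$, let $M_S$ be the manifold of all points at which the components $E_i$, $i\in S$, vanish and have
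	linearly independent differentials. Suppose that the implication fails at $(z,\theta,\zeta)$. Choose $S$ with $(z,\theta)\in M_S$ and
	$|S|=\rank E'(z,\theta)$. The tangent space of $M_S$ at this point is $\ker E'(z,\theta)$, so each tangent vector $(\dot z,\dot\theta)$
	satisfies the nontrivial equation $\zeta^\top E'_\theta(z,\theta)\dot\theta=0$. Hence, $\theta$ is a critical value of the projection
	$M_S\to\R^l$. By Sard's theorem, these values form a null set for each of the finitely many $S$.
\end{proof}

\section{A pointwise description of the intermediate model}\label{sec:closure}

\subsection{Strict and relaxed efficiency}

To compare $y$ with $y+u$, we use the function
\[
	\Delta(w,u):=\bigl(f(x,y+u)-f(x,y),\ g(x,y+u)\bigr).
\]
The sets of \emph{strictly efficient} and of \emph{relaxed efficient} points are
\begin{align*}
	\Psis(x)&:=\{y\in\Gamma(x)\mid\forall u\ne0\colon\ \Delta(w,u)\notin-\mathcal D\},\\
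	\Psir(x)&:=\{y\in\Gamma(x)\mid\forall u\colon\ \Delta(w,u)\notin-\intr\mathcal D\}.
\end{align*}
Thus, $\Psir(x)$ is the right-hand side of \eqref{eq:answer}. We put $\Phir(x):=f(x,\Psir(x))$.
If $w\in\gph\Psir$, then $(u,\sigma)=(0,0)$ minimizes $\sigma$ subject to $\sigma e-\Delta(w,u)\in\mathcal D$.
Robinson's constraint qualification holds for this problem since $e\in\intr\mathcal D$, and the Karush--Kuhn--Tucker (KKT) conditions give
$\Lambda(w)\ne\emptyset$.

\begin{lemma}\label{lem:sandwich}
	The graphs of $\Psir$ and $\Phir$ are closed. For each $x\in\R^n$, we have $\overline\Phi(x)\subset\Phir(x)$ and
	\[
		\Psis(x)\subset\Psi(x)\subset\widetilde\Psi(x)\subset\overline\Psi(x)\subset\overline\Psi_{\mathcal C}(x)\subset\Psir(x),
		\qquad \Psi(x)\subset\Psiw(x)\subset\Psir(x).
	\]
	If $\Gamma(x)=\cl\{y\mid g(x,y)<0\}$, for instance if MFCQ holds on $\Gamma(x)$, then $\Psiw(x)=\Psir(x)$.
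\end{lemma}
\begin{proof}
	The set $\gph\Psir$ is an intersection of closed sets. Local boundedness of $\Gamma$ then shows that $\gph\Phir$ is closed.
	The inclusions $\Psis(x)\subset\Psi(x)\subset\Psiw(x)\subset\Psir(x)$ are immediate and imply $\overline\Phi(x)\subset\Phir(x)$.
	Continuity of $f$ and $g$ gives $\widetilde\Psi(x)\subset\overline\Psi(x)$.
	If $y\in\overline\Psi_{\mathcal C}(x)$, then $f(x,\tilde y)-f(x,y)\in\mathcal C$ for some $\tilde y\in\Psir(x)$.
	Every point which strictly dominates $y$ also strictly dominates $\tilde y$, so $y\in\Psir(x)$.
	The remaining inclusions are trivial, and the last assertion holds because strict domination is an open condition.
\end{proof}

By Lemma~\ref{lem:sandwich}, formula \eqref{eq:answer} follows once $\gph\Psis$ is known to be dense in $\gph\Psir$.
The next example shows that $\Psir$ cannot be replaced by $\Psiw$, even for generic data.

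\begin{example}\label{ex:birth}
	Let $n=m=1$, $\mathcal C=\R^2_+$, and
	\[
		f(x,y):=\bigl(y,-(y+\tfrac34)^2\bigr),\qquad g(x,y):=y(y-1)\bigl((y+2)^2-x\bigr).
	\]
	For $x<0$, we have $\Psi(x)=\Gamma(x)=[0,1]$. At $x=0$, the isolated feasible point $-2$ appears, and
	\[
		\Psi(0)=\{-2\}\cup(\tfrac12,1],\qquad\Psiw(0)=\{-2\}\cup[\tfrac12,1],\qquad
		\overline\Psi(0)=\Psir(0)=\{-2\}\cup[0,1].
	\]
	After any small perturbation \eqref{eq:perturbation}, the continuous function $x\mapsto\min_{y\in[-3,-1]}g(x,y)$ still changes sign near $0$.
	At its zero, $y=1/4$ is strictly dominated by a feasible point but by no strictly feasible one. So $\Psir\ne\Psiw$ persists.
\end{example}

\subsection{Rivals and a qualification condition}\label{sec:rivals}

Fix $\bar w=(\bar x,\bar y)\in\gph\Psir$ and let $I:=\{i\mid g_i(\bar w)=0\}$.
An underline indicates that the components belonging to constraints outside $I$ are deleted. For example,
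$\ul h=(f,g_I)$ and $\ul{\mathcal D}=\mathcal C\times\R^I_+$. A multiplier $\mu$ with $\nu_i=0$ for all $i\notin I$ is identified with $\ul\mu$. Let
\[
	J(w):=\ul h'_y(w),\qquad H(w):=\ul h''_{yy}(w),\qquad H_\mu(w):=\nabla^2_{yy}\ip\mu{\ul h}(w),
\]
so that $H(w)[\cdot,\cdot]$ is a vector-valued bilinear form. We omit the argument $w$ if it equals $\bar w$.

\begin{definition}\label{def:rival}
	\leavevmode
	\begin{enumerate}
		\item A \emph{distant rival} of $\bar w$ is a pair $(u,\mu)\in(\R^m\setminus\{0\})\times\mathcal B$ with
			\[
				c:=-\Delta(\bar w,u)\in\mathcal D,\qquad\ip\mu c=0,\qquad\Delta'_u(\bar w,u)^\top\mu=0.
			\]
			With $\rho:=\norm u^2+\norm{\ul c}$, its \emph{rival vector} is
			\[
				v:=-\rho^{-1}\Delta'_w(\bar w,u)^\top\mu
				=\rho^{-1}\Bigl(f'(\bar w)^\top\lambda-\bigl(h'_x(\bar x,\bar y+u)^\top\mu,\,0\bigr)\Bigr).
			\]
		\item An \emph{infinitesimal rival} of $\bar w$ is a tuple $(d,a,\mu,\eta)\in\ker J\times\im J^\top\times\Lambda(\bar w)\times\im J$ with
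			\[
				c:=-Ja-\tfrac12H[d,d]\in\ul{\mathcal D},\qquad J^\top\eta+H_\mu d=0,\qquad\norm d^2+\norm c=1.
			\]
			Its \emph{rival vector} $v$ is the gradient at $\bar w$ of
			\[
				w\mapsto-\ip\mu{J(w)a+\tfrac12H(w)[d,d]}-\ip\eta{J(w)d}.
			\]
	\end{enumerate}
	The set of all rival vectors is denoted by $\mathcal V\subset\R^n\times\R^m$.
\end{definition}

A distant rival is another feasible point which is at least as good as $\bar y$, together with a multiplier.
An infinitesimal rival describes an arc $s\mapsto\bar y+sd+s^2a$ which is feasible and at least as good as $\bar y$ up to second order.
Complementarity is automatic in this case, since
\begin{equation}\label{eq:compl}
	\ip\mu c=-\tfrac12\ip{H_\mu d}d=\tfrac12\ip\eta{Jd}=0.
\end{equation}
If $d=0$, then $\eta\in\im J\cap\ker J^\top=\{0\}$, and $\mu$ lies on the boundary of $\ul{\mathcal D}^*$.
Such rivals occur, for example, at the ends of a Pareto curve.

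For $\beta\in\R^I$ and $W\in\mathcal W(J)$, let $\ell(\beta,W)$ be the gradient at $\bar w$ of
$w\mapsto\ip\beta{g_I(w)}+\ip W{J(w)}$. This defines a linear map $\ell$ on $\R^I\times\mathcal W(J)$, and we set
\[
	\mathcal N(\bar w):=\im\ell+\cone\mathcal V.
\]

\begin{definition}\label{def:qualified}
	Let $\bar x\in X$. The point $\bar w$ is \emph{qualified relative to $X$} if the relation
	\begin{equation}\label{eq:abnormal}
		0\in\ell(\beta,W)+\sum_{j=1}^N\alpha_jv_j+N_X(\bar x)\times\{0\},
	\end{equation}
	where $N\ge0$, $\alpha_j\ge0$, and $v_j\in\mathcal V$, implies $\beta=0$, $W=0$, and $\alpha_1=\dots=\alpha_N=0$.
	It is \emph{qualified} if this holds with $\R^n$ in place of $X$.
\end{definition}

A point which is qualified relative to $X$ is qualified. At a qualified point, $\ell$ is injective.
By Section~\ref{sec:tools}, this says that $w\mapsto(g_I(w),J(w))$ is transversal at $\bar w$ to the product of $\{0\}$ and the manifold of
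matrices having the rank of $J$. Hence, for a small open neighborhood $U$ of $\bar w$,
\[
	\mathcal R:=\{w\in U\mid g_I(w)=0,\ \rank J(w)=\rank J\}
\]
is a smooth manifold whose tangent space at $\bar w$ is $T:=(\im\ell)^\perp$. We choose $U$ such that $g_i<0$ on $U$ for $i\notin I$,
so $\mathcal R\subset\gph\Gamma$. Let $P(w)$ be the orthogonal projector onto the tangent space of $\mathcal R$ at $w$, and let $P:=P(\bar w)$.

The following lemma explains Definition~\ref{def:rival}: along $\mathcal R$, competitors which merge with $\bar y$ turn into infinitesimal rivals.

\begin{lemma}\label{lem:blowup}
	Let $\bar w$ be qualified. Let $w^k\in\mathcal R$ with $w^k\to\bar w$, $u^k\ne0$, $\sigma_k\le0$, $c^k\in\mathcal D$, and $\mu^k\in\mathcal B$ satisfy
	\begin{equation}\label{eq:sequence}
		\Delta(w^k,u^k)=\sigma_ke-c^k,\qquad\ip{\mu^k}{c^k}=0,\qquad\Delta'_u(w^k,u^k)^\top\mu^k=0.
	\end{equation}
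	Set $\rho_k:=\norm{u^k}^2+\norm{\ul c^k}$ and $\xi^k:=-P(w^k)\Delta'_w(w^k,u^k)^\top\mu^k$.
	\begin{enumerate}
		\item Along a subsequence, $\xi^k=O(\rho_k+|\sigma_k|)$.
		\item If $\sigma_k/\rho_k\to0$, then $\xi^k/\rho_k\to Pv$ along a subsequence for some $v\in\mathcal V$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Since $y^k+u^k\in\Gamma(x^k)$, the vectors $u^k$ are bounded. So are $\sigma_k=\ip{\mu^k}{\Delta(w^k,u^k)}$ and $c^k$.
	We may assume that $(u^k,\mu^k,\sigma_k,c^k)\to(u,\mu,\sigma,\bar c)$.
	If $u\ne0$, then $\rho_k$ has a positive limit, and (a) is trivial. In (b), we then have $\sigma=0$, so $(u,\mu)$ is a distant rival,
	and its rival vector has the required property.

	Let $u=0$. The first block of the first equation in \eqref{eq:sequence} gives $\sigma e_0\in\mathcal C$, whence $\sigma=0$.
	Thus, $\bar c=-(0,g(\bar w))$, $\rho_k\to0$, and $\mu\in\Lambda(\bar w)$. By complementarity, $\nu^k_i=0$ for $i\notin I$ and large $k$.
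	Write $J_k:=J(w^k)$. As $g_I(w^k)=0$, Taylor expansion of \eqref{eq:sequence} yields
	\begin{equation}\label{eq:taylor}
	\begin{aligned}
		J_ku^k&=\sigma_k\ul e-\ul c^k-\tfrac12H(w^k)[u^k,u^k]+O(\norm{u^k}^3),\\
		J_k^\top\mu^k&=-H_{\mu^k}(w^k)u^k+O(\norm{u^k}^2).
	\end{aligned}
	\end{equation}
	Define
	\[
		a^k:=\frac{J_k^+J_ku^k}{\rho_k},\qquad
		d^k:=\frac{u^k-J_k^+J_ku^k}{\sqrt{\rho_k}},\qquad
		\eta^k:=\frac{(J_k^+)^\top J_k^\top\mu^k}{\sqrt{\rho_k}}.
	\]
	Then $u^k=\sqrt{\rho_k}\,d^k+\rho_ka^k$, $J_kd^k=0$, and $\norm{d^k}\le1$.
	The rank is constant on $\mathcal R$, so $J_k^+\to J^+$. By \eqref{eq:taylor}, $\eta^k=O(1)$ and $\rho_ka^k=O(\rho_k+|\sigma_k|)$.

	Fix $\omega\in\R^{n+m}$, and let $\dot J_k$ and $\dot H_k$ be the derivatives of $J(\cdot)$ and $H(\cdot)$ at $w^k$ in the direction $P(w^k)\omega$.
	This direction is tangent to $\mathcal R$. Therefore, it is annihilated by $g_I'(w^k)$, and $\dot J_kd^k\in\im J_k$.
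	The latter gives $\ip{\mu^k}{\dot J_kd^k}=\sqrt{\rho_k}\ip{\eta^k}{\dot J_kd^k}$. Expanding $\ul\Delta'_w(w^k,\cdot)$ at $0$, we find
	\begin{equation}\label{eq:expansion}
	\begin{aligned}
		-\ip{\xi^k}\omega
		&=\ip{\mu^k}{\dot J_ku^k+\tfrac12\dot H_k[u^k,u^k]}+O(\norm{u^k}^3)\\
		&=\rho_k\ip{\mu^k}{\dot J_ka^k}+\rho_k\ip{\eta^k}{\dot J_kd^k}+\tfrac12\ip{\mu^k}{\dot H_k[u^k,u^k]}+O(\norm{u^k}^3).
	\end{aligned}
	\end{equation}
	This proves (a).

	If $\sigma_k/\rho_k\to0$, then $a^k$ is bounded, and we may assume $(d^k,a^k,\eta^k,\ul c^k/\rho_k)\to(d,a,\eta,c)$.
	Then $u^k/\sqrt{\rho_k}\to d$, so $\norm d^2+\norm c=1$. Convergence of the projectors gives $d\in\ker J$, $a\in\im J^\top$, and $\eta\in\im J$.
	Dividing the equations in \eqref{eq:taylor} by $\rho_k$ and $\sqrt{\rho_k}$, respectively, we get $Ja=-c-\frac12H[d,d]$ and $J^\top\eta=-H_\mu d$.
	Thus, $(d,a,\mu,\eta)$ is an infinitesimal rival. If $v$ is its rival vector, \eqref{eq:expansion} shows that
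	$\ip{\xi^k}\omega/\rho_k\to\ip v{P\omega}$ for every $\omega$.
\end{proof}

For $\bar x\in X$, let $\mathcal G:=\{(\nabla G_i(\bar x),0)\mid G_i(\bar x)=0\}$. We introduce the convex sets of directions
\[
	T^<:=\{\omega\in T\mid\forall v\in\mathcal V\colon\ip v\omega<0\},\qquad
	T^<_X:=\{\omega\in T^<\mid\forall v\in\mathcal G\colon\ip v\omega<0\}.
\]

\begin{lemma}\label{lem:duality}
	If $\bar w$ is qualified relative to $X$, then $T_X^<$ is nonempty and open in $T$, and
	$(T_X^<)^\circ=\mathcal N(\bar w)+N_X(\bar x)\times\{0\}$.
	In particular, if $\bar w$ is qualified, then $T^<$ is nonempty and open in $T$, and $(T^<)^\circ=\mathcal N(\bar w)$.
\end{lemma}
\begin{proof}
	The infinitesimal rivals form a compact set, because $a=-J^+(c+\frac12H[d,d])$ and $\eta=-(J^+)^\top H_\mu d$.
	To a sequence of distant rivals we can apply Lemma~\ref{lem:blowup}(b) with $w^k=\bar w$ and $\sigma_k=0$.
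	Hence, $Q:=P(\mathcal V\cup\mathcal G)$ is compact.
	Suppose that a convex combination of elements of $\mathcal V\cup\mathcal G$ lies in $\ker P=\im\ell$.
	By Definition~\ref{def:qualified}, it involves only elements of $\mathcal G$ and equals zero, which contradicts MFCQ for $X$.
	So the convex hull of $Q$ does not contain $0$. It follows that $\cone Q$ is closed and that $T_X^<$ is nonempty and open in $T$,
	with closure $T\cap Q^\circ$. The bipolar theorem gives $(T_X^<)^\circ=T^\perp+\cone Q=\im\ell+\cone(\mathcal V\cup\mathcal G)$.
\end{proof}

\subsection{The closure of the graph of the efficiency mapping}

We now show that moving in a direction from $T^<$ defeats all competitors at once.

\begin{lemma}\label{lem:flow}
	Let $\bar w$ be qualified and $\omega\in T^<$. There is $\varepsilon>0$ with the following property.
	If $\tau>0$ and $\gamma\colon[0,\tau]\to\mathcal R$ is a smooth curve such that $\gamma(0)\in\gph\Psir$,
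	$\norm{\gamma(s)-\bar w}\le\varepsilon$, and $\norm{\gamma'(s)-\omega}\le\varepsilon$ for all $s$, then $\gamma(\tau)\in\gph\Psis$.
\end{lemma}
\begin{proof}
	Otherwise, for each $k$ there are a curve $\gamma_k\colon[0,\tau_k]\to\mathcal R$ as above with $\varepsilon=1/k$ and a vector $\tilde u^k\ne0$ such that
	$\Delta(\gamma_k(\tau_k),\tilde u^k)\in-\mathcal D$. Consider the problem
	\[
		\min_{s,u,\sigma}\{\exp(-ks)\,\sigma\mid s\in[0,\tau_k],\ \sigma e-\Delta(\gamma_k(s),u)\in\mathcal D\}.
	\]
	Its feasible points with $\sigma\le0$ include $(\tau_k,\tilde u^k,0)$. They form a compact set, because $\Gamma$ is locally bounded and
	$\sigma\ge\ip\mu{\Delta(\gamma_k(s),u)}$ for $\mu\in\mathcal B$. So the minimum is attained and nonpositive.
	If it is zero, let $(s_k,u^k,\sigma_k):=(\tau_k,\tilde u^k,0)$. If it is negative, let $(s_k,u^k,\sigma_k)$ be any minimizer.
	In that case, $\Delta(\gamma_k(s_k),u^k)\in-\intr\mathcal D$, which excludes $u^k=0$ and, since $\gamma_k(0)\in\gph\Psir$, also $s_k=0$.
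	In both cases, we have a minimizer with $s_k>0$, $u^k\ne0$, and $\sigma_k\le0$.

	Put $w^k:=\gamma_k(s_k)$. Robinson's constraint qualification holds since $e\in\intr\mathcal D$.
	Write the KKT multiplier as $\exp(-ks_k)\mu^k$. Stationarity in $\sigma$ and $u$ and complementarity give $\mu^k\in\mathcal B$ and
	\eqref{eq:sequence} for some $c^k\in\mathcal D$. As $s_k>0$, the derivative of the Lagrangian in $s$ is nonpositive, that is,
	$\ip{\mu^k}{\Delta'_w(w^k,u^k)\gamma_k'(s_k)}\le k\sigma_k$. In the notation of Lemma~\ref{lem:blowup}, this reads
	\begin{equation}\label{eq:growth}
		\ip{\xi^k}{\gamma_k'(s_k)}\ge k|\sigma_k|.
	\end{equation}
	Part (a) of that lemma gives $k|\sigma_k|=O(\rho_k+|\sigma_k|)$ along a subsequence, and so $\sigma_k/\rho_k\to0$ along it.
	Now part (b) and \eqref{eq:growth} provide $v\in\mathcal V$ with $\ip v\omega=\ip{Pv}\omega\ge0$. This contradicts $\omega\in T^<$.
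\end{proof}

Let $\chi$ be a smooth parametrization of $\mathcal R$ near $\bar w$, defined on a neighborhood of $0$ in $T$, such that $\chi(0)=\bar w$ and
$\chi'(0)\omega=\omega$ for all $\omega\in T$.

\begin{theorem}\label{thm:local}
	Let $\bar w\in\gph\Psir$ be qualified.
	\begin{enumerate}
		\item For each $\omega\in T^<$ and all small $s>0$, we have $\chi(s\omega)\in\gph\Psis$.
			If $\bar x\in X$ and $\omega\in T_X^<$, then also $\chi(s\omega)\in X\times\R^m$.
		\item Near $\bar w$, the set $\mathcal R\cap\gph\Psir$ is either all of $\mathcal R$ or, in suitable smooth coordinates on $\mathcal R$,
			the epigraph of a Lipschitz function. Near $\bar w$, its interior relative to $\mathcal R$ is contained in $\gph\Psis$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Let $S:=\chi^{-1}(\gph\Psir)$ and $\omega\in T^<$. Apply Lemma~\ref{lem:flow} to the curves $s\mapsto\chi(z+s\omega')$.
	We obtain $\delta>0$ such that
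	\begin{equation}\label{eq:cone_condition}
		z\in S,\ \omega'\in T,\ \norm z<\delta,\ \norm{\omega'-\omega}<\delta,\ 0<s<\delta
		\quad\Longrightarrow\quad\chi(z+s\omega')\in\gph\Psis.
	\end{equation}
	This gives the first claim of (a), and the second one follows from the definition of $T_X^<$.
	For $T=\{0\}$, (b) follows from (a) and $T^<\ne\emptyset$. Otherwise, we can choose $\omega\ne0$, and \eqref{eq:cone_condition} is a uniform
	cone condition for the locally closed set $S$. If a set satisfies this condition at a boundary point, then it is locally the epigraph of a
	Lipschitz function after a linear change of coordinates \cite{Roc}.
	Finally, if $z\in\intr S$ and $\norm z<\delta$, we apply \eqref{eq:cone_condition} to $z-s\omega$ with small $s>0$ and get $\chi(z)\in\gph\Psis$.
\end{proof}

So, within $\mathcal R$, the relaxed efficient points which fail to be efficient are confined to a Lipschitz hypersurface.

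\begin{corollary}\label{cor:closure}
	Suppose that all points of $\gph\Psir$ are qualified. Then $\cl\gph\Psis=\gph\Psir$, and
	\[
		\forall x\in\R^n\colon\quad
		\Psiw(x)\subset\widetilde\Psi(x)=\overline\Psi(x)=\overline\Psi_{\mathcal C}(x)=\Psir(x),\qquad\overline\Phi(x)=\Phir(x).
	\]
	If MFCQ holds on $\Gamma(x)$, then $\overline\Psi(x)=\Psiw(x)$.
	If all points of $\gph\Psir\cap(X\times\R^m)$ are also qualified relative to $X$, then the feasible sets of \eqref{eq:BPP} for
	$\widehat\Psi=\Psi$ and for $\widehat\Psi=\Psiw$ are dense in the one for $\widehat\Psi=\overline\Psi$.
	For $\mathcal K=\R_+$, the three problems then have the same infimum.
\end{corollary}
\begin{proof}
	The density assertions follow from Lemma~\ref{lem:duality} and Theorem~\ref{thm:local}(a).
	The rest follows from Lemma~\ref{lem:sandwich}, the inclusion $f(x,\overline\Psi(x))\subset\overline\Phi(x)$, and continuity of $F$.
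\end{proof}

\subsection{Genericity of the qualification condition}

The perturbed data \eqref{eq:perturbation} satisfy Assumption~\ref{ass:standing}. Indeed, if $x$ ranges over a compact set and $\norm y$ is large,
then some $g_i(x,y)$ is positive, and so are all components of $b+Ay+t\norm y^2e$.

\begin{theorem}\label{thm:generic}
	For Lebesgue almost every $(b,A,t)$ with $t>0$, the problem with the data \eqref{eq:perturbation} has the following property:
	all points of $\gph\Psir$ are qualified, and all points of $\gph\Psir\cap(X\times\R^m)$ are qualified relative to $X$.
	In particular, \eqref{eq:answer} and all conclusions of Corollary~\ref{cor:closure} hold.

	If the vectors $\nabla_yg_i(w)$ with $g_i(w)=0$ are linearly independent at each $w\in\gph\Gamma$, then the same is true when $g$ is left
	unchanged and $f$ is replaced by $f+b+Ay+t\norm y^2e_0$, where $b\in\R^q$ and $A\in\R^{q\times m}$.
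\end{theorem}
\begin{proof}
	It suffices to prove qualification relative to $X$, since $X=\R^n$ is allowed. Let $\theta:=(b,A,t)$, and let all objects refer to the perturbed data.
	Consider a point $\bar w\in\gph\Psir\cap(X\times\R^m)$ at which \eqref{eq:abnormal} holds, and discard the terms with $\alpha_j=0$.
	We have to show that $N=0$, $\beta=0$, and $W=0$, unless $\theta$ lies in a fixed null set.
	Write the element of $N_X(\bar x)$ in \eqref{eq:abnormal} as $G_K'(\bar x)^\top\vartheta$ with $K:=\{i\mid G_i(\bar x)=0\}$.
	Let $N_1$ and $N_2$ be the sets of indices $j$ for which $v_j$ comes from a distant rival $(u_j,\mu_j)$ and an infinitesimal rival
	$(d_j,a_j,\mu_j,\eta_j)$, respectively, and let $c_j$ and $\rho_j$ be as in Definition~\ref{def:rival}.

	\emph{Step 1: application of Sard's theorem.} Consider the following equations, with the multipliers listed on the right:
	\begin{equation}\label{eq:system}
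	\begin{aligned}
		G_K(x)&=0, &&\vartheta,\\
		g_I(w)&=0, &&\beta,\\
		J(w)-Z&=0, &&W,\\
		-\Delta(w,u_j)-c_j&=0\quad(j\in N_1), &\qquad&\alpha_j\mu_j/\rho_j,\\
		-J(w)a_j-\tfrac12H(w)[d_j,d_j]-c_j&=0\quad(j\in N_2), &&\alpha_j\mu_j,\\
		-J(w)d_j&=0\quad(j\in N_2), &&\alpha_j\eta_j.
	\end{aligned}
	\end{equation}
	The unknowns $w,u_j,a_j,d_j$ are free, and $Z$ ranges over the matrices having the rank of $J(\bar w)$.
	We fix, once and for all, countable coverings of $\mathcal D$ and of each cone $\mathcal C\times\R^I_+$ by smooth manifolds contained in these cones,
	and let each $c_j$ range over a member which contains its given value.
	This yields a smooth system $E(z,\theta)=0$ with a multiplier $\zeta$. The given data solve it, with $Z=J(\bar w)$.

	At this solution, the derivative of $\ip\zeta E$ in $z$ vanishes. For $w$, this is \eqref{eq:abnormal}, and for $Z$, it is $W\in\mathcal W(J)$.
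	For $u_j$, $a_j$, and $d_j$, these are the conditions $\Delta'_u(\bar w,u_j)^\top\mu_j=0$, $J^\top\mu_j=0$, and $H_{\mu_j}d_j+J^\top\eta_j=0$.
	For $c_j$, note that $\ip{\mu_j}\cdot$ is nonnegative on the respective cone and vanishes at $c_j$, see \eqref{eq:compl}.

	Only countably many systems $E$ arise in this way. By Lemma~\ref{lem:sard}, the derivative of $\ip\zeta E$ in $\theta$ vanishes as well,
	provided $\theta$ avoids a null set. Explicitly, every function $\pi=(\pi^f,\pi^g)$ of the form $\pi(y)=\dot b+\dot Ay+\dot t\norm y^2e$ satisfies
	\begin{equation}\label{eq:variation}
	\begin{aligned}
		\ip\beta{\pi^g_I(\bar y)}+\ip W{\ul\pi'(\bar y)}
		&=\sum_{j\in N_1}\frac{\alpha_j}{\rho_j}\Bigl(\ip{\mu_j}{\pi(\bar y+u_j)}-\ip{\lambda_j}{\pi^f(\bar y)}\Bigr)\\
		&\quad+\sum_{j\in N_2}\alpha_j\Bigl(\ip{\mu_j}{\ul\pi'(\bar y)a_j+\tfrac12\ul\pi''(\bar y)[d_j,d_j]}+\ip{\eta_j}{\ul\pi'(\bar y)d_j}\Bigr).
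	\end{aligned}
	\end{equation}

	\emph{Step 2: the multipliers vanish.} The choice $\pi(y):=\norm{y-\bar y}^2e$ in \eqref{eq:variation} gives
	\begin{equation}\label{eq:quadratic}
		\sum_{j\in N_1}\alpha_j\rho_j^{-1}\norm{u_j}^2+\sum_{j\in N_2}\alpha_j\norm{d_j}^2=0.
	\end{equation}
	Thus, $N_1=\emptyset$, and each $j\in N_2$ has $d_j=0$, $\eta_j=0$, $c_j=-Ja_j$, and $\norm{c_j}=1$.
	The choices $\pi(y):=\dot A(y-\bar y)$ now show that
	\[
		\widetilde W:=W-\sum_{j\in N_2}\alpha_j\mu_ja_j^\top
	\]
	is zero. Since $JW^\top=0$ and $\ip{\mu_j}{\ul e}=1$, we obtain $0=J\widetilde W^\top\ul e=\sum_{j\in N_2}\alpha_jc_j$.
	The cone $\ul{\mathcal D}$ is pointed, so $N_2=\emptyset$ and $W=0$. Finally, constant functions $\pi$ give $\beta=0$.

	\emph{Step 3: unperturbed constraints.} In the second assertion, Step 1 gives \eqref{eq:variation} for $\pi^g=0$ and
	$\pi^f(y)=\dot b+\dot Ay+\dot t\norm y^2e_0$. Linear independence implies $\lambda_j\ne0$ for all $j$.
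	So \eqref{eq:quadratic} holds with the additional positive factors $\ip{\lambda_j}{e_0}$, and it has the same consequences.
	The affine choices of $\pi^f$ show that the first $q$ rows of $\widetilde W$ vanish. As $J^\top\widetilde W=0$, linear independence gives $\widetilde W=0$.
	Hence, $N_2=\emptyset$ and $W=0$ as before. The $y$-component of \eqref{eq:abnormal} then reads $\sum_{i\in I}\beta_i\nabla_yg_i(\bar w)=0$, and so $\beta=0$.
\end{proof}

The quadratic term cannot be omitted, even if one only wants the inclusion $\Psiw(x)\subset\overline\Psi(x)$.

\begin{example}\label{ex:affine}
	Let $n=m=1$, $\mathcal C=\R^2_+$, $f(x,y):=(xy,-y^2)$, and $g(x,y):=y^2-1$, and add any small affine function $b+Ay$.
	The feasible set is an interval with endpoints close to $\pm1$. If $|y|\le1/2$, then both endpoints are better than $y$ in the second objective,
	and one of them is at least as good in the first, which is affine in $y$.
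	Hence, efficient points satisfy $|y|>1/2$, and their second objective is at most $b_2-1/8$. At $y=0$, it equals $b_2$.
	So $0\notin\overline\Psi(x)$ for all $x$. However, the first objective is constant for $x=-A_1$, and thus $0\in\Psiw(-A_1)$.
\end{example}

\section{Coderivatives and necessary optimality conditions}\label{sec:conditions}

We keep the notation of Section~\ref{sec:rivals}. By Theorem~\ref{thm:generic}, the qualification assumptions below hold for almost all data.

\subsection{Coderivative estimates for the intermediate mappings}

Call $\bar w\in\gph\Psir$ \emph{simple} if $\ker J^\top$ is spanned by a vector $\bar\mu=(\bar\lambda,\bar\nu)\in\Lambda(\bar w)$ with
$\bar\nu_i>0$ for all $i\in I$. This allows $\bar\lambda$ to lie on the boundary of $\mathcal C^*$ and imposes no second-order condition.

\begin{theorem}\label{thm:normals}
	Suppose that all points of $\gph\Psir$ are qualified, and let $\bar w\in\gph\overline\Psi$.
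	\begin{enumerate}
		\item We have $\widehat N_{\gph\overline\Psi}(\bar w)\subset\mathcal N(\bar w)$.
		\item If $\bar w$ is simple, then $N_{\gph\overline\Psi}(\bar w)\subset\mathcal N(\bar w)$.
		\item If $\bar w$ is simple and no two distant rivals have the same component $u$, then
			\[
				\forall y^*\in\R^m\colon\quad
				\widehat D^*\overline\Psi(\bar w)(y^*)=D^*\overline\Psi(\bar w)(y^*)=\{x^*\mid(x^*,-y^*)\in\mathcal N(\bar w)\}.
			\]
	\end{enumerate}
\end{theorem}
\begin{proof}
	By Corollary~\ref{cor:closure}, $\overline\Psi=\Psir$. By Theorem~\ref{thm:local}(a), $T^<$ is contained in the contingent cone to $\gph\Psir$ at $\bar w$.
	So (a) follows from Lemma~\ref{lem:duality}.

	Let $\bar w$ be simple, so that $\Lambda(\bar w)=\{\bar\mu\}$. For $w\in\gph\Psir$ near $\bar w$, the set $\Lambda(w)$ is nonempty, and each
	$\mu\in\Lambda(w)$ is close to $\bar\mu$ by compactness of $\mathcal B$. Hence, $\nu_i>0$ exactly for $i\in I$, $g_I(w)=0$, and $J(w)^\top\mu=0$.
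	Since the rank cannot drop near $\bar w$, we get
	\begin{equation}\label{eq:simple}
		\ker J(w)^\top=\R\mu\qquad\text{and}\qquad w\in\mathcal R.
	\end{equation}
	Let $v^k\to v$ be Fr\'echet normals to $\gph\Psir$ at points tending to $\bar w$. By \eqref{eq:simple}, these points have the form $\chi(z^k)$ with $z^k\to0$.
	For $\omega\in T^<$ and large $k$, \eqref{eq:cone_condition} gives $\ip{v^k}{\chi'(z^k)\omega}\le0$.
	Thus, $v\in(T^<)^\circ=\mathcal N(\bar w)$, which proves (b).

	For (c), it remains to show $\mathcal N(\bar w)\subset\widehat N_{\gph\Psir}(\bar w)$.
	Let $\omega$ be a contingent direction, say $w^k=\bar w+s_k\omega+o(s_k)\in\gph\Psir$ with $s_k\downarrow0$.
	By \eqref{eq:simple}, $\omega\in T=(\im\ell)^\perp$. We have to verify $\ip v\omega\le0$ for each $v\in\mathcal V$.

	First, let $v$ belong to a distant rival $(u,\mu)$, and evaluate the derivatives of $\Delta$ at $(\bar w,u)$.
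	If $z:=\Delta'_w\omega+\Delta'_u\tilde u+\alpha c\in-\intr\mathcal D$ for some $\tilde u\in\R^m$ and $\alpha\in\R$, then
	\[
		\Delta(w^k,u+s_k\tilde u)=-(1+\alpha s_k)c+s_kz+o(s_k)\in-\intr\mathcal D
	\]
	for large $k$, which is impossible. So the affine space $\Delta'_w\omega+\im\Delta'_u+\R c$ misses $-\intr\mathcal D$.
	By separation, $\ip{\mu'}\cdot$ is nonnegative on this space for some $\mu'\in\mathcal B$.
	Then $(u,\mu')$ is a distant rival, so $\mu'=\mu$. This gives $\ip\mu{\Delta'_w\omega}\ge0$, that is, $\ip v\omega\le0$.

	Second, let $v$ belong to an infinitesimal rival $(d,a,\bar\mu,\eta)$. For $w\in\mathcal R$, let $\mu(w)$ and $d(w)$ be the orthogonal projections of
	$\bar\mu$ onto $\ker J(w)^\top$ and of $d$ onto $\ker J(w)$. The function
	\[
		\varphi(w):=\ip{\mu(w)}{c+\tfrac12H(w)[d(w),d(w)]}
	\]
	is smooth on $\mathcal R$, and $\varphi(\bar w)=-\ip{\bar\mu}{Ja}=0$. We claim that $\varphi(w)\ge0$ for $w\in\gph\Psir$ near $\bar w$.
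	By \eqref{eq:simple}, $\mu(w)$ is a positive multiple of an element of $\Lambda(w)$. So $\ip{\mu(w)}c\ge0$ and $\im J(w)=\mu(w)^\perp$.
	If $\ip{\mu(w)}{H(w)[d(w),d(w)]}$ were negative, we could therefore solve $J(w)\tilde a+\frac12H(w)[d(w),d(w)]=-\varepsilon\ul e$ for some $\varepsilon>0$.
	Then $\ul\Delta(w,sd(w)+s^2\tilde a)=-\varepsilon s^2\ul e+O(s^3)$, while the other constraints remain inactive for small $s$.
	This contradicts $w\in\gph\Psir$ and proves the claim.

	Let dots denote derivatives at $\bar w$ in the direction $\omega$. From $J^\top\dot\mu=-\dot J^\top\bar\mu$, $J\dot d=-\dot Jd$, and
	$H_{\bar\mu}d=-J^\top\eta$, we conclude that
	\[
		0\le\dot\varphi=-\ip{\dot\mu}{Ja}+\tfrac12\ip{\bar\mu}{\dot H[d,d]}+\ip{H_{\bar\mu}d}{\dot d}
		=\ip{\bar\mu}{\dot Ja+\tfrac12\dot H[d,d]}+\ip\eta{\dot Jd}=-\ip v\omega.\qedhere
	\]
\end{proof}

The estimates pass to the frontier mapping with no sign restriction on the argument $z^*$.

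\begin{corollary}\label{cor:frontier}
	Suppose that all points of $\gph\Psir$ are qualified. Let $(\bar x,\bar z)\in\gph\overline\Phi$, $z^*\in\R^q$, and
	$Y:=\{(\bar x,y)\mid y\in\Gamma(\bar x),\ f(\bar x,y)=\bar z\}$. Then
	\[
		\widehat D^*\overline\Phi(\bar x,\bar z)(z^*)\subset\bigcap_{w\in Y}\{x^*\mid(x^*,0)\in f'(w)^\top z^*+\mathcal N(w)\}.
	\]
	If all points of $Y$ are simple, then $D^*\overline\Phi(\bar x,\bar z)(z^*)$ is contained in the union of the same sets.
\end{corollary}
\begin{proof}
	The smooth map $\Pi(w):=(x,f(w))$ sends $\gph\overline\Psi$ onto $\gph\overline\Phi$. Hence,
	$\Pi'(w)^\top\widehat N_{\gph\overline\Phi}(\Pi(w))\subset\widehat N_{\gph\overline\Psi}(w)$ for $w\in\gph\overline\Psi$, and
	Theorem~\ref{thm:normals}(a) gives the first claim. By local boundedness, preimages of points tending to $(\bar x,\bar z)$ accumulate at
	some point of $Y$. So the second claim follows from Theorem~\ref{thm:normals}(b).
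\end{proof}

In Example~\ref{ex:birth}, the point $\bar w=(0,1/4)$ is qualified and simple, and $\im\ell=\{0\}$. Its only rival is the feasible point $-2$, with $\lambda=0$.
This gives $\mathcal N(\bar w)=\R_+\times\{0\}$, in agreement with the fact that $\gph\overline\Psi$ is the half-plane $x\le0$ near $\bar w$.
At points which are not simple, the estimate can be strict.

\begin{example}\label{ex:corank}
	Let $n=2$, $m=1$, $\mathcal C=\R^2_+$, $f(x,y):=((y-x_1)^2,(y-x_2)^2)$, and $g(x,y):=y^2-1$.
	At $\bar w=0$, we have $J=0$, $\ell$ is injective, and there are no rivals. So $\bar w$ is qualified, and $\mathcal N(\bar w)=(1,1,1)^\perp$.
	Near $\bar w$, the set $\gph\overline\Psi$ is given by $(y-x_1)(y-x_2)\le0$, so $\widehat N_{\gph\overline\Psi}(\bar w)=\{0\}$.
	By the implicit function theorem, efficient points with $J(w)=0$ persist under small perturbations.
\end{example}

\subsection{A multiplier rule for all models}

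The next result needs neither simplicity nor closedness of $\gph\widehat\Psi$.

\begin{theorem}\label{thm:rule}
	Let $\gph\Psis\subset\gph\widehat\Psi\subset\gph\Psir$, for instance $\widehat\Psi\in\{\Psi,\Psiw,\overline\Psi\}$.
	Let $\bar w$ be a local solution of \eqref{eq:BPP} which is qualified relative to $X$.
	Then there are $\kappa\in\mathcal K^*\setminus\{0\}$, $\beta\in\R^I$, $W\in\mathcal W(J)$, rival vectors $v_1,\ldots,v_N$, and
	$\alpha_1,\ldots,\alpha_N\ge0$ such that
	\begin{equation}\label{eq:rule}
		0\in F'(\bar w)^\top\kappa+\ell(\beta,W)+\sum_{j=1}^N\alpha_jv_j+N_X(\bar x)\times\{0\}
	\end{equation}
	and $N\le n+m-|I|-\dim\ker J\cdot\dim\ker J^\top$.
	In particular, for all perturbations outside the null set of Theorem~\ref{thm:generic}, which does not depend on $F$,
	every local solution satisfies \eqref{eq:rule}.
\end{theorem}
\begin{proof}
	By Theorem~\ref{thm:local}(a), each $\omega\in T_X^<$ is the initial velocity of a feasible curve, so $F'(\bar w)\omega\notin-\intr\mathcal K$.
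	Separating the nonempty convex set $F'(\bar w)T_X^<$ from $-\intr\mathcal K$, we find $\kappa\in\mathcal K^*\setminus\{0\}$ with
	$-F'(\bar w)^\top\kappa\in(T_X^<)^\circ$. Lemma~\ref{lem:duality} gives \eqref{eq:rule}.
	The bound on $N$ equals $\dim T$ and follows from Carath\'eodory's theorem for cones, applied after projection onto $T$.
\end{proof}

A necessary condition in bilevel optimization can be void. For example, the Fritz John conditions for the scalar value function reformulation
hold at all feasible points under mild assumptions, see \cite[Proposition~3.2]{YZ95}. Condition \eqref{eq:rule} is selective in the following sense.

\begin{proposition}\label{prop:selective}
	Let $\mathcal S$ be the set of all $\bar w\in\gph\Psir\cap(X\times\R^m)$ which satisfy \eqref{eq:rule} for some multipliers with $\kappa\in\mathcal K^*\setminus\{0\}$.
	Then $F(\mathcal S)$ is a null set in $\R^p$. If $p=1$ and $F,G,f,g,\mathcal C$ are semialgebraic, then $F(\mathcal S)$ is finite.
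\end{proposition}
\begin{proof}
	Take the system \eqref{eq:system} for the given data and append the equation $F(w)-\theta=0$ with the multiplier $\kappa$,
	where now $\theta\in\R^p$ is the only parameter. As in Step 1 of the proof of Theorem~\ref{thm:generic}, \eqref{eq:rule} implies that the derivative
	of $\ip\zeta E$ in $z$ vanishes. The derivative in $\theta$ is $-\kappa\ne0$. Lemma~\ref{lem:sard}, applied to the countably many systems, gives the first claim.
	We may take $N\le n+m$ in \eqref{eq:rule}. So $F(\mathcal S)$ is semialgebraic in the second case by the Tarski--Seidenberg theorem,
	and a semialgebraic null subset of $\R$ is finite.
\end{proof}

Our last example shows that the third derivatives contained in the rival vectors are needed.

\begin{example}\label{ex:cusp}
	Let $X=\R$, $\mathcal K=\R_+$, $\mathcal C=\R^2_+$, $e_0=(1,1)$, and let $\Gamma(x)=[-\frac12,\frac12]^2$ be described by four affine inequalities. Consider
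	\[
		F(x,y):=y_1+3y_2^2,\qquad f(x,y):=(y_1,\,-y_1+y_2^4+y_1y_2^2+xy_2).
	\]
	On $\Gamma(x)$, the function $f_2$ is strictly decreasing in $y_1$. So a point $y$ near $0$ is weakly efficient exactly if $y_2$ minimizes
	$\psi(s):=s^4+y_1s^2+xs$ over $[-\frac12,\frac12]$. If $\psi'(y_2)=0$, then $\psi(s)-\psi(y_2)=(s-y_2)^2((s+y_2)^2+2y_2^2+y_1)$.
	Near the origin, $\gph\Psiw=\gph\Psir$ is therefore given by
	\[
		x+4y_2^3+2y_1y_2=0,\qquad y_1+2y_2^2\ge0,
	\]
	and $\bar w=0$ is a strict local minimizer of $F$ on this set. At $\bar w$, the map $\ell$ is injective with $\im\ell=\R\times\{0\}\times\{0\}$,
	and there is no distant rival. The infinitesimal rivals have $d=(0,\pm1)$, $a=0$, $\mu=(\frac12,\frac12)$, and $\eta=0$, and their rival vector is $v=(0,-\frac12,0)$.
	Hence, $\bar w$ is qualified, and \eqref{eq:rule} holds in the form $\nabla F(\bar w)+2v=0$. It cannot be satisfied without $v$.
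\end{example}

\section{Conclusions}\label{sec:conclusions}

For almost all smooth data, closing the graph of the efficiency mapping or of the frontier mapping leads to the same bilevel model,
and this model has the pointwise description \eqref{eq:answer}. Where the lower-level constraints satisfy MFCQ, nothing is gained over weak efficiency.
Elsewhere, the closure can add strictly dominated points. The efficient, the weakly efficient, and the intermediate model share the multiplier rule
\eqref{eq:rule} and, for a scalar leader, their infimum.

These results do not say that a given instance is qualified, and structured instances such as Example~\ref{ex:affine} need not be.
At points which are not simple, we have estimated only the Fr\'echet coderivative, and Example~\ref{ex:corank} shows that this estimate can be strict.
An exact formula at such points would have to account for directions which change the active set or the rank of $J$, and it remains to be found.

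\end{document}
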